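\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cod}{\mathcal{C}_{\mathrm{cod}}}
\newcommand{\mincut}{\textup{min-cut}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\from}[1]{&&[\text{from #1}]}

\title{Zero-Error Network Computing at a Constant Fraction\\ of the Connectivity: An Inverse Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

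\begin{document}
\maketitle

\begin{abstract}
A single receiver in a directed acyclic network must compute, with zero error, a function $f$ of the messages of $s$ sources. If $f$ can be read off from a sum $\varphi_1(x_1)+\dots+\varphi_s(x_s)$ in a small abelian group, then linear network coding computes $f$ in every network at a rate proportional to the connectivity, that is, the size of the smallest cut. We prove the converse, for all target functions and all network codes. Over a fixed alphabet, if the computing capacity for $f$ is at least $\epsilon$ times the connectivity in every network, then $f$ can be read off from such a sum in a group whose order is bounded in terms of $\epsilon$, independently of $s$. For a fixed alphabet and fixed $\lambda$, we then determine which $\lambda$-bounded functions, and which symmetric functions, have capacity within a constant factor of the min-cut of Appuswamy, Franceschetti, Karamchandani, and Zeger in all networks. For a $\lambda$-bounded function, the worst ratio of min-cut to capacity lies between $\Omega(\log\log d)$ and $\log d$, where $d$ is the least order of such a group, and it is always $O(\log s)$.
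\end{abstract}

\section{Introduction}

This paper concerns networks in which several source nodes hold messages and one receiver must evaluate a target function of them, without error, as often as possible per use of the network. The model is that of Appuswamy, Franceschetti, Karamchandani, and Zeger \cite{AFKZ}. They studied how closely the best rate, the \emph{computing capacity}, follows the cuts of the network, and how the answer depends on the target function.

For one kind of function the answer is as good as possible. A sum over a finite field can be computed in every network at a rate equal to the size of the smallest cut, by running a linear multicast code backwards \cite{KM,RD}. It is natural to ask which other functions can be computed at a rate proportional to the smallest cut, however many sources there are. A necessary condition is that the messages of any set of sources can be summarized in a bounded number of bits. Such functions are called $\lambda$-bounded in \cite{AFKZ}, and they include the maximum and the other type-threshold functions of Giridhar and Kumar \cite{GK}. By packing spanning trees, it was shown in \cite[Theorem~4.5]{AFKZ} that the condition is sufficient when every node other than the receiver is a source.

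We answer the question for general networks. The only functions with this property are those obtained from a sum in an abelian group of bounded order. Thus, whenever arbitrary codes attain a constant fraction of the smallest cut in all networks, some constant fraction is attained by codes that are linear except for a symbol-by-symbol map at each source and at the receiver.

Cut-set bounds for network computing have been refined several times. Huang, Tan, Yang, and Guang \cite{HTYG} observed that the min-cut of \cite{AFKZ} is not an upper bound for every function, and corrected it. Guang, Yeung, Yang, and Li \cite{GYYL} strengthened the corrected bound. They showed that no finite code attains their bound for the binary maximum in the reverse butterfly network, and left open whether it is attained asymptotically. Guang and Zhang \cite{GZ} showed that this bound is not always tight for the arithmetic sum, for which an unbounded gap to the min-cut was already established in \cite[Theorem~4.7]{AFKZ}. The arithmetic sum, however, is not $\lambda$-bounded for any fixed $\lambda$. Limitations of codes that are linear over the source alphabet were studied in \cite{AFKZ2,AF}, whereas our converse applies to all codes.

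Our main theorem is similar in spirit to the results of Ganguly \cite{Ganguly} and of Li, Nguyen, and Woodruff \cite{LNW}, by which streaming algorithms that support deletions may be assumed to be linear sketches. There, the ability to undo an input is a hypothesis. Here it has to be forced by the topology of a network. The algebraic part of our argument is close to Szegedy's theorem \cite{Szegedy} that bounded communication complexity under every partition of the inputs implies computability by a program over a commutative monoid.

We first fix the model, and then state the results in Section~\ref{sec:contrib}.

\subsection{Network model and definitions}

Logarithms are to base $2$ unless another base is shown. We write $[k]=\{1,\dots,k\}$, and $\Hb$ denotes the binary entropy function. We use the estimates $\Hb(p)\le 2\sqrt p$ and $1-\Hb(1/4)>1/6$.

A \emph{network} $\N$ is a finite directed acyclic multigraph with $s$ source nodes and a receiver $\rho$, which is not a source and is reachable from every node. The \emph{alphabet} $\A$ has $q\ge2$ elements. A \emph{target function} is a map $f:\A^s\to\B$ that depends on each of its arguments.

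In a \emph{$(k,n)$ solution}, each source holds a message in $\A^k$. Each edge carries a vector in $\A^n$, which is a function of the vectors entering its tail and, if the tail is a source, of its message. For all messages, the receiver must recover the $k$ values obtained by applying $f$ coordinatewise. The \emph{computing capacity} $\cod(\N,f)$ is the supremum of $k/n$ over all solutions.

For a set $C$ of edges, let $I_C$ be the set of indices of the sources that have no path to $\rho$ avoiding $C$. We call $C$ a \emph{cut} if $I_C\neq\emptyset$. The \emph{connectivity} $\kappa(\N)$ is the least size of a cut.

For $I\subseteq[s]$ and $a,b\in\A^{I}$, write $a\equiv b$ if replacing $a$ by $b$ in the positions $I$ never changes $f$, whatever the other arguments are. The number of equivalence classes is the \emph{footprint size} $R_{I,f}$. As in \cite{AFKZ},
\[
\mincut(\N,f)=\min_{C\text{ a cut}}\ \frac{|C|}{\log_q R_{I_C,f}} .
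\]

\begin{definition}
With both suprema taken over all networks with $s$ sources, let
\[
\Gamma(f)=\sup_{\N}\frac{\kappa(\N)}{\cod(\N,f)},
\qquad
\gap(f)=\sup_{\N}\frac{\mincut(\N,f)}{\cod(\N,f)} .
\]
\end{definition}

The min-cut equals the capacity in tree networks \cite[Theorem~3.3]{AFKZ}, and $R_{I,f}\ge2$ for nonempty $I$. Hence
\begin{equation}\label{eq:gapupper}
1\le\gap(f)\le\Gamma(f)\log q .
\end{equation}

\subsection{Classes of target functions}

A target function is \emph{symmetric} if permuting its arguments does not change it. It is \emph{$\lambda$-bounded} if $R_{I,f}\le q^\lambda$ for all $I$. In that case $\mincut(\N,f)\ge\kappa(\N)/\lambda$, so
\begin{equation}\label{eq:gaplower}
\gap(f)\ge\Gamma(f)/\lambda .
\end{equation}

\begin{definition}
A target function $f$ \emph{factors through} a finite abelian group $G$ if there are maps $\varphi_1,\dots,\varphi_s:\A\to G$ and $\psi:G\to\B$ with
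\[
f(x_1,\dots,x_s)=\psi\big(\varphi_1(x_1)+\dots+\varphi_s(x_s)\big).
\]
The least order of such a group is denoted by $\ord(f)$. Clearly $2\le\ord(f)\le q^s$.
\end{definition}

\begin{definition}
The \emph{OR number} $\tau(f)$ is the largest $t$ for which there are vectors $x,y\in\A^s$ and disjoint nonempty sets $I_1,\dots,I_t\subseteq[s]$ with the following property: changing $x$ to agree with $y$ on the union of one or more of these sets always gives a value of $f$ different from $f(x)$.
\end{definition}

Thus a restriction of $f$ determines the Boolean OR of $\tau(f)$ bits, each bit controlling one block of arguments.

\begin{example}
Any function of a sum modulo $r$ has $\ord(f)\le r$. The maximum over an ordered alphabet is $1$-bounded and has $\tau(f)=s$.
\end{example}

\subsection{Contributions}\label{sec:contrib}

In Section~\ref{sec:lower} we note that $\Gamma(f)\le\log_q\ord(f)$ (Theorem~\ref{th:lower}). In Section~\ref{sec:upper} we construct networks which show that $\Gamma(f)=\Omega(\log\log\tau(f))$ for fixed $q$ (Theorem~\ref{th:or} and Corollary~\ref{cor:tau}). In Section~\ref{sec:inverse} we prove the main result (Theorem~\ref{th:main}): for every target function, $\ord(f)$ is bounded in terms of $q$ and $\Gamma(f)$ alone.

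Section~\ref{sec:tight} applies this to the min-cut. For fixed $q$ and $\lambda$, the gap of a $\lambda$-bounded function lies between $\Omega(\log\log\ord(f))$ and $\log\ord(f)=O(\log s)$ (Theorem~\ref{th:bounded}). A family of symmetric functions over a fixed alphabet has bounded gap exactly when its members depend only on the letter counts modulo bounded integers (Theorem~\ref{th:sym}). For products in a fixed finite commutative monoid, the min-cut is exact if the monoid is a group, and otherwise the gap tends to infinity with $s$ (Corollary~\ref{cor:monoid}). Section~\ref{sec:concl} lists what remains open. The Appendix proves the main lemma of Section~\ref{sec:upper}.

\section{A lower bound on the computing capacity}\label{sec:lower}

The following is a routine extension of the known result for sums over finite fields.

\begin{theorem}\label{th:lower}
If $\N$ is a network with target function $f$, then
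\[
\cod(\N,f)\ge\frac{\kappa(\N)}{\log_q\ord(f)} .
\]
\end{theorem}

\begin{proof}
Let $\kappa=\kappa(\N)$ and let $p$ be a prime. After all edges are reversed, $\rho$ has $\kappa$ edge-disjoint paths to each source. So for all large $n$ there is a linear multicast code of rate $\kappa$ over $\mathbb F_{p^n}$ in the reversed network \cite{KM}. Its transpose computes the sum of the messages in $\N$ \cite{RD}. Regard the transpose as an $\mathbb F_p$-linear code with messages in $\mathbb F_p^{\kappa n}$ and edge vectors in $\mathbb F_p^n$.

Lift all coefficients to integers and run the same code modulo $p^e$. The receiver obtains $\sum_iM_ix_i$, where $M_i$ is congruent to the identity modulo $p$ and hence invertible modulo $p^e$. If source $i$ first applies $M_i^{-1}$, the receiver obtains $\sum_ix_i$.

Let $f$ factor through a group $G$ of order $\ord(f)$. Apply the above, with a common $n$, to each summand in a decomposition of $G$ into cyclic groups of prime power order. This computes $\kappa n$ sums in $G$, and so $\kappa n$ values of $f$. Each edge carries an element of $G^n$, which can be written with $\lceil n\log_q|G|\rceil$ symbols of $\A$. Now let $n\to\infty$.
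\end{proof}

\section{An upper bound on the computing capacity}\label{sec:upper}

This section bounds the capacity in terms of the OR number. The networks consist of long parallel lines, fed by many reversed copies of the combination network \cite{NY}.

\begin{definition}\label{def:net}
Let $W$ and $\ell$ be positive integers, and put $K=32000W$ and $m=K^6$. The network $\N_{W,\ell}$ has $\ell$ \emph{stages}. Stage $t$ has a source $\sigma_{t,i,S}$ for each $i\in[K]$ and each $S\subseteq[m]$ with $|S|=m/2$. It also has nodes $v_{t,i,j}$, $v_{t,j}$, and $v'_{t,j}$ for $i\in[K]$ and $j\in[m]$. The edges are
\[
\sigma_{t,i,S}\to v_{t,i,j}\quad(j\in S),\qquad
v_{t,i,j}\to v_{t,j},\qquad
v_{t,j}\to v'_{t,j},\qquad
v'_{t,j}\to v'_{t+1,j},
\]
where $v'_{\ell+1,j}=\rho$. The path $v'_{1,j},\dots,v'_{\ell,j},\rho$ is called \emph{line $j$}.
\end{definition}

Every source has $m/2$ edge-disjoint paths to $\rho$, and the connectivity is $m/2$.

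\begin{theorem}\label{th:or}
For every positive integer $W$ there is an $\ell$ such that $\N_{W,\ell}$ has $s_W\le2^{2^{O(W)}}$ sources and the following holds for every $k$. No zero-error code computes $k$ instances of the OR of binary messages in $\N_{W,\ell}$ with at most $2^{Wk/m}$ possible values on each edge.
\end{theorem}

To prove this, suppose that such a code is given. By repeating it, we may assume that $k$ is as large as we wish in terms of $W$.

Identify each message with a subset of $[k]$. An \emph{input} $X$ of a stage is a choice of messages for its sources. Its \emph{value} $\val(X)$ is the union of these messages. Let $g_j(X)$ be the resulting vector on the edge from that stage into line $j$. We use the same terms for an interval of stages, in which case $g_j(X)$ lists the vectors entering line $j$.

\begin{definition}
A \emph{star} for a stage, or for an interval of stages, is a tuple of inputs $(X;X^1,\dots,X^m)$ with $g_j(X^j)=g_j(X)$ for every $j$. A coordinate $c\in[k]$ has one of three \emph{statuses} in the star. It is \emph{clean} if it lies in the value of none of the $m+1$ inputs. It is \emph{hidden} if it lies in $\val(X)$ but in no $\val(X^j)$. Otherwise it is \emph{spoiled}.
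\end{definition}

A hidden coordinate is switched on by $X$, but no single line can be sure of that. The idea of the proof is as follows. When a set is followed by a larger one, the OR no longer depends on the first set, and a code with little memory must erase it. Erasure has to take place on individual lines. Whatever $X$ would erase on line $j$ can be erased beforehand by $X^j$, without switching on the hidden coordinates. This lets us arrange a run in which almost nothing more is erased, and in which the lines therefore remember more than they can hold.

Put
\[
r=2^{10W+22},\qquad T=(Wrm+2)^r .
\]
Give each $c\in[k]$ an independent uniform label in $[r]$. Let $u_a$ be the set of coordinates with label at most $a$, so that $u_1\subseteq\dots\subseteq u_r=[k]$. Write $u_{>a}=(u_{a+1},\dots,u_r)$. In this section the labels are the only randomness. The next lemma is proved in the Appendix.

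\begin{lemma}\label{lem:segments}
There is an $\ell\le2^{2^{O(W)}}$, depending only on $W$, such that the following holds for every code as above with $k$ large. There are a set $Z\subseteq[k]$ and $T$ disjoint intervals of stages, called \emph{segments} and numbered in order. Each segment $d$ has a set $Z_d\subseteq Z$ with $|Z_d|\ge k/10$. For every $u\subseteq[k]$, it also has a star $(X_d(u);X_d^1(u),\dots,X_d^m(u))$ and a set $\Phi_d(u)\subseteq[k]$. These satisfy:
\begin{itemize}
\item[(i)] each $c\in Z\setminus\Phi_d(u)$ is hidden in this star if $c\in u\cap Z_d$, and is clean otherwise;
\item[(ii)] $\Ex|\Phi_d(u_a)|\le k/(4r^2T)$ for every $a\in[r]$.
\end{itemize}
\end{lemma}

Consider words of length at most $T$ formed from \emph{real letters} $a$ and \emph{decoy letters} $a^j$, where $a\in[r]$ and $j\in[m]$. We call $a$ the \emph{index} of either letter. A word $w$ specifies a run of the code. Segment $d$ receives the input $X_d(u_a)$ if the $d$-th letter is $a$, and $X_d^j(u_a)$ if it is $a^j$. All other stages receive empty messages. Let $z_j(w)$ be the vector on line $j$ just after segment $|w|$, taken to be a constant if $w$ is empty. Let $z(w)=(z_1(w),\dots,z_m(w))$.

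\begin{lemma}\label{lem:schedule}
There is a word $w$ of length at most $T$, whose real letters are $1,\dots,r$ in this order, such that
\[
H\big(z(p_a)\mid z(w),u_{>a}\big)\le k/r\qquad(1\le a<r).
\]
Here $p_a$ is the part of $w$ that precedes the real letter $a+1$.
\end{lemma}

\begin{proof}
Let $T_a=(Wrm+2)^{r-a}-1$. We prove the following claim for $a=r,r-1,\dots,0$.
\begin{quote}
Every word $p$ with $|p|\le T-T_a$ has an extension $w=pp'$ with $|p'|\le T_a$ such that: all letters of $p'$ have index greater than $a$; the real letters of $p'$ are $a+1,\dots,r$ in this order; and
\begin{equation}\label{eq:local}
H\big(z_j(p_b)\mid z_j(w),u_{>b}\big)\le\frac{k}{rm}\qquad(a\le b<r,\ j\in[m]),
\end{equation}
where $p_b$ is the part of $w$ that precedes the real letter $b+1$ of $p'$.
\end{quote}
The lemma follows by taking $a=0$ and $p$ empty, and summing \eqref{eq:local} over $j$.

For $a=r$, take $p'$ empty. Let $a<r$. Append the real letter $a+1$ to $p$ and then apply the claim for $a+1$. This produces a word $pe$, with $|e|\le T_{a+1}+1$, that satisfies \eqref{eq:local} for all $b>a$. The inputs specified by $e$ are functions of $u_{>a}$. Hence $z_j(pe)$ is a function of $z_j(p)$ and $u_{>a}$, and
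\begin{equation}\label{eq:erase}
H\big(z_j(p)\mid z_j(pe),u_{>a}\big)=H\big(z_j(p)\mid u_{>a}\big)-H\big(z_j(pe)\mid u_{>a}\big).
\end{equation}
If this is at most $k/(rm)$ for every $j$, we stop with $w=pe$.

Otherwise choose a $j$ for which it is larger. Form $\bar e$ from $e$ by replacing each real letter $b$ with $b^j$. By the definition of a star, $z_j(p\bar e)=z_j(pe)$. Also, \eqref{eq:erase} holds for every line with $\bar e$ in place of $e$, and its left side is nonnegative. So replacing $p$ by $p\bar e$ lowers the quantity
\[
\sum_{i=1}^mH\big(z_i(p)\mid u_{>a}\big)
\]
by more than $k/(rm)$. We make this replacement and try again. Note that $\bar e$ contains only decoy letters, all of index greater than $a$.

The displayed sum lies between $0$ and $Wk$, so at most $Wrm$ attempts fail. The number of letters appended therefore never exceeds $(Wrm+1)(T_{a+1}+1)\le T_a$. This also shows that the length condition holds at each use of the claim for $a+1$.
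\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:or}]
Take $\ell$ from Lemma~\ref{lem:segments}. Then $s_W\le\ell K2^m\le2^{2^{O(W)}}$. Take $w$ from Lemma~\ref{lem:schedule}, and fix $1\le a<r$. Let $d(a)$ be the position of the real letter $a$, and let $O_a$ be the union of all messages in the run $p_a$. The receiver outputs $O_a$ in that run, and all stages after segment $|p_a|$ receive empty messages. So $O_a$ is a function of $z(p_a)$.

Let $\Phi$ be the union of the sets $\Phi_d(\cdot)$ used in the run. By Lemma~\ref{lem:segments}(ii), $\Ex|\Phi|\le k/(4r^2)$. Within $Z\setminus\Phi$, the decoy letters contribute nothing to $O_a$, the real letters before $a$ contribute subsets of $u_a$, and the real letter $a$ contributes $u_a\cap Z_{d(a)}$. Thus $O_a$ and $u_a$ agree on $Z_{d(a)}\setminus\Phi$. By subadditivity and concavity, the subset of $Z_{d(a)}$ on which they disagree has entropy at most $k\Hb(1/(4r^2))\le k/r$. With Lemma~\ref{lem:schedule}, this gives
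\begin{equation}\label{eq:decode}
H\big(u_a\cap Z_{d(a)}\mid z(w),u_{>a}\big)\le2k/r .
\end{equation}
On the other hand, since the labels are independent,
\begin{equation}\label{eq:fresh}
H\big(u_a\cap Z_{d(a)}\mid u_{>a}\big)=|Z_{d(a)}|\,\frac{a+1}{r}\,\Hb\Big(\frac1{a+1}\Big)\ge\frac{k}{10r}\log(a+1).
\end{equation}
Therefore
\begin{align*}
Wk\ \ge\ H(z(w))
&\ge\sum_{a=1}^{r-1}I\big(u_a;z(w)\mid u_{>a}\big)\from{the chain rule}\\
&\ge\frac{k}{10r}\log(r!)-2k\from{\eqref{eq:decode} and \eqref{eq:fresh}}\\
&>\frac{k}{10}(\log r-2)-2k\ =\ Wk\from{$r!>(r/4)^r$},
\end{align*}
which is a contradiction.
\end{proof}

\begin{corollary}\label{cor:tau}
If $f$ is a target function with $\tau(f)\ge s_W$, then $\Gamma(f)\ge W/(2\log q)$.
\end{corollary}

\begin{proof}
Take $x$, $y$, and $s_W$ of the blocks $I_i$ from the definition of $\tau(f)$. Turn the $i$-th source of $\N_{W,\ell}$ into an ordinary node, and join to it each source with index in $I_i$ by $m/2$ parallel edges. Join each remaining source of $f$ to $\rho$ by $m/2$ parallel edges. The resulting network has connectivity $m/2$.

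Consider a $(k,n)$ solution for $f$. In each coordinate, let each block take its values from either $x$ or $y$, and let the remaining sources take theirs from $x$. This gives a code for $k$ instances of the OR in $\N_{W,\ell}$ with at most $q^n$ values on each edge. By Theorem~\ref{th:or}, $n\log q>Wk/m$, so the capacity is at most $(m\log q)/W$.
\end{proof}

\section{The inverse theorem}\label{sec:inverse}

We now show that large footprints and a large OR number are the only obstacles to factoring through a small group. Call two indices $i,j\in[s]$ \emph{interchangeable} if swapping the $i$-th and $j$-th arguments never changes $f$. This is an equivalence relation, and we call its classes \emph{types}. The next lemma is a version of Szegedy's theorem \cite{Szegedy}. We include a proof of the form that we need.

\begin{lemma}\label{lem:types}
For all positive integers $q$ and $R$ there is a $D=D(q,R)$ such that every target function with all footprint sizes at most $R$ has at most $D$ types.
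\end{lemma}

\begin{proof}
Choose one index of each type. Color each set of $R+1$ chosen indices by the relation $\equiv$ that it induces on $\A^{R+1}$, with positions read in increasing order. The number of colors is bounded in terms of $q$ and $R$. If there are too many types, Ramsey's theorem \cite{Ramsey} gives a set $Q$ of $3q(2R+1)+2$ chosen indices whose $(R+1)$-subsets all induce the same relation.

Let $i<j$ be the two elements of $Q$ that split the others into a left, a middle, and a right part, each of size $q(2R+1)$. There is an $x$ with $f(x)\ne f(x')$, where $x'$ is $x$ with entries $i$ and $j$ swapped. Some letters $\alpha$, $\beta$, and $\gamma$ occur in $x$ at least $2R+1$ times in the left, middle, and right part, respectively.

We first arrange that $\beta$ occurs at least $R$ times on the left. Suppose that $\alpha\ne\beta$. Two of the $R+2$ words $\alpha^p\beta^{R+1-p}$ are equivalent, say those with exponents $p<p'$. Apply this equivalence to $p'$ left positions holding $\alpha$ and $R+1-p'$ middle positions holding $\beta$. It changes at least one $\alpha$ on the left into $\beta$, and changes neither $f(x)$ nor $f(x')$. It can be repeated as long as fewer than $R$ letters have been changed, since then at least $R+1$ copies of $\alpha$ remain. In the same way we arrange that $\beta$ occurs at least $R$ times on the right.

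Next, for any letter $a\neq\beta$, two of the $R+1$ words made of one $a$ and $R$ copies of $\beta$ are equivalent. So the letters at two positions of $Q$ can be exchanged without changing $f$, provided that one of them is $\beta$ and that $Q$ holds $R$ further copies of $\beta$ before, between, and after the two positions. Choose a middle position $h$ that holds $\beta$ and has $R$ middle copies of $\beta$ on each side. At the positions $(i,h,j)$, the three exchanges
\[
(x_i,\beta,x_j)\to(\beta,x_i,x_j)\to(x_j,x_i,\beta)\to(x_j,\beta,x_i)
\]
are all of this kind. Hence $f(x)=f(x')$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:period}
Let all footprint sizes of $f$ be at most $R$, and put $E=R!\,(\tau(f)+2)$. Then $f(x)$ is determined by the numbers of occurrences, modulo $E$, of each letter within each type. In particular, $\ord(f)\le E^{qD(q,R)}$.
\end{lemma}

\begin{proof}
Fix a type with at least $E$ indices and two letters $a\ne b$. Put $g=R!$ and $t=\tau(f)$. On any $R$ indices of the type, two of the $R+1$ words $a^pb^{R-p}$ are equivalent. So there is a $d\in[R]$ such that, whenever the type holds at least $R$ copies of each of $a$ and $b$, any $d$ of its copies of $a$ can be changed into $b$ without changing $f$. Since $d$ divides $g$, any $g$ copies can be changed whenever the type holds at least $2g$ copies of $a$ and $g$ copies of $b$.

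Take $t+2$ disjoint blocks of $g$ indices in the type, and fix all other arguments arbitrarily. Fill each block either entirely with $a$ or entirely with $b$. By the previous paragraph, $f$ has one common value on all fillings that use both letters. Suppose that its value on the all-$a$ filling were different. Then fixing the last block to $a$ would leave $t+1$ blocks that show $\tau(f)\ge t+1$. The same applies to the all-$b$ filling. Hence all fillings give the same value. That is, $E$ copies of any letter within a type can always be changed into $E$ copies of any other letter.

If two vectors have congruent letter counts modulo $E$ in every type, such changes make their counts equal. So $f$ has the same value on both. Finally, $f$ factors through $\mathbb Z_E^{qD(q,R)}$, by letting $\varphi_i(a)$ be the unit vector indexed by the letter $a$ and the type of $i$.
\end{proof}

\begin{theorem}\label{th:main}
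For every $q\ge2$ and $\epsilon>0$ there is a number $M=M(q,\epsilon)$ with the following property. Let $f$ be a target function of any number $s$ of arguments over an alphabet of size $q$. If
\[
\cod(\N,f)\ge\epsilon\,\kappa(\N)
\]
for every network $\N$ with $s$ sources, then $f$ factors through an abelian group of order at most $M$. Conversely, if $f$ factors through an abelian group of order at most $M$, then $\cod(\N,f)\ge\kappa(\N)/\log_qM$ for every $\N$.
\end{theorem}

\begin{proof}
The converse is Theorem~\ref{th:lower}. Assume that $\Gamma(f)\le1/\epsilon$.

For nonempty $I\subseteq[s]$, join each source in $I$ by one edge to a relay. Join the relay and each other source by one edge to $\rho$. This network has connectivity $1$. In a $(k,n)$ solution, the out-edge of the relay must distinguish all $R_{I,f}^k$ sequences of equivalence classes. Hence $R_{I,f}\le q^{1/\epsilon}$.

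Next, let $W$ be an integer greater than $(2\log q)/\epsilon$. Corollary~\ref{cor:tau} gives $\tau(f)<s_W$. Lemma~\ref{lem:period} now bounds $\ord(f)$ in terms of $q$ and $\epsilon$.
\end{proof}

\section{On the tightness of the min-cut bound}\label{sec:tight}

The first result shows what becomes of \cite[Theorem~4.5]{AFKZ} when the network may contain nodes that are not sources.

\begin{theorem}\label{th:bounded}
For all $q$ and $\lambda$ there are positive constants $c_1$ and $c_2$ such that every $\lambda$-bounded target function $f$ over an alphabet of size $q$ satisfies
\[
c_1\log\log\ord(f)\ \le\ \gap(f)\ \le\ \log\ord(f)\ \le\ c_2\log(\tau(f)+1)\ \le\ c_2\log(s+1).
\]
In particular, a family of such functions has bounded gap if and only if its members factor through abelian groups of bounded order.
\end{theorem}

\begin{proof}
The second inequality follows from \eqref{eq:gapupper} and Theorem~\ref{th:lower}. The third follows from Lemma~\ref{lem:period} with $R=\lfloor q^\lambda\rfloor$, and the fourth from $\tau(f)\le s$.

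By \eqref{eq:gaplower} and Corollary~\ref{cor:tau}, we have $\tau(f)<s_W$ for $W=\lfloor2\lambda\gap(f)\log q\rfloor+1$. Since $s_W\le2^{2^{O(W)}}$, the third inequality gives $\log\log\ord(f)=O(\gap(f)+1)$. The first inequality follows because $\gap(f)\ge1$.
\end{proof}

Symmetric functions may have large footprints. To deal with that case we use one result of \cite{AFKZ}. Consider the network with $M$ binary sources and one relay, in which each source has one edge to $\rho$ and $L$ edges to the relay, and the relay has $L$ edges to $\rho$. By \cite[Lemma~7.1]{AFKZ}, for fixed $L$ its capacity for the arithmetic sum tends to $1$ as $M\to\infty$.

\begin{theorem}\label{th:sym}
A family of symmetric target functions over a fixed alphabet has bounded gap if and only if there is an $E_0$ such that each of its members is determined by the letter counts modulo some integer $E\le E_0$.
\end{theorem}

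\begin{proof}
If $f$ is determined by the letter counts modulo $E$, then $\ord(f)\le E^q$. So $\gap(f)\le q\log E$, by \eqref{eq:gapupper} and Theorem~\ref{th:lower}.

Conversely, let $f$ be symmetric with $\gap(f)\le g$. Choose $L$ with $\sqrt L>2gq\log q$. Then choose $M$ so that the network described above has capacity at most $2$ for the arithmetic sum. We show that the footprint sizes of $f$ are bounded in terms of $q$ and $M$. This is clear if $s<M$, so let $s\ge M$.

We claim that for any letters $a\ne b$, two of the words $a^pb^{M-p}$, $0\le p\le M$, are equivalent. Suppose not. Place the first $M$ sources in the network above, and join each other source to $\rho$ by $Ls$ parallel edges. Restrict the first $M$ sources to the letters $a$ and $b$. In any solution for $f$, the vectors reaching $\rho$ from these sources and the relay must determine the number of copies of $a$ in every coordinate. As the edges now carry $q$-ary symbols, the capacity for $f$ is at most $2\log q$.

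Now consider the ratios that define the min-cut. A cut that separates one of the other sources has ratio at least $Ls/s=L$. Any other cut separates some number $p$ of the first $M$ sources. It has at least $L+p\ge2\sqrt{Lp}$ edges, and by symmetry $\log_qR_{I_C,f}\le q\log(p+1)\le2q\sqrt p$. So the min-cut is at least $\sqrt L/q$, and $\gap(f)>g$. This proves the claim.

Order the alphabet. By the claim, a word that contains at least $M$ copies of each of two letters $a<b$ is equivalent to one in which some copies of $a$ have become $b$. Repeating this step ends in a word in which at most one letter occurs $M$ or more times. Since $f$ is symmetric, $R_{I,f}\le qM^{q-1}$ for all $I$.

Thus $f$ is $\lambda$-bounded, with $\lambda$ depending only on $q$ and $g$. By \eqref{eq:gaplower} and Corollary~\ref{cor:tau}, $\tau(f)$ is bounded as well. A symmetric function has a single type, so Lemma~\ref{lem:period} completes the proof.
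\end{proof}

\begin{example}
For $1\le\theta\le s$, the binary function that tests whether $x_1+\dots+x_s\ge\theta$ is not determined by the sum modulo any $E\le s$. So its gap tends to infinity with $s$, however $\theta$ is chosen.
\end{example}

\begin{corollary}\label{cor:monoid}
Let $\A$ be a fixed finite commutative monoid and let $f_s(x)=x_1x_2\cdots x_s$. If $\A$ is a group, then $\cod(\N,f_s)=\mincut(\N,f_s)$ for every network $\N$. Otherwise $\gap(f_s)$ is $\Omega(\log\log s)$ and $O(\log s)$.
\end{corollary}

\begin{proof}
Setting the arguments outside $I$ to the identity shows that $R_{I,f_s}=q$ for nonempty $I$. Hence $\mincut(\N,f_s)=\kappa(\N)$. Fixing all sources to the identity, except one that is separated by a smallest cut, shows that $\cod(\N,f_s)\le\kappa(\N)$. For a group, Theorem~\ref{th:lower} gives equality.

Otherwise, some power of a noninvertible element is an idempotent $e\ne1$. On $\{1,e\}$ the product is the OR, so $\tau(f_s)=s$. Now apply Corollary~\ref{cor:tau} and Theorem~\ref{th:bounded}.
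\end{proof}

\begin{remark}
The corrected bound of \cite{HTYG} lies between $\mincut(\N,f)$ and $\kappa(\N)\log q$. So Theorems~\ref{th:bounded} and \ref{th:sym} remain true if the gap is measured against that bound.

Theorem~\ref{th:bounded} also holds for the stronger bound of \cite{GYYL}. That bound partitions a cut into some number $p$ of cuts, and counts equivalence classes associated with the parts and with the whole. Such a cut has at least $p\kappa(\N)$ edges, and for a $\lambda$-bounded function the count is at most $q^{\lambda(p+1)}$. The bound is therefore at least $\kappa(\N)/(2\lambda)$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Over a fixed alphabet, the target functions that can be computed with zero error at a constant fraction of the connectivity in all networks are exactly those that factor through abelian groups of bounded order. This settles, for $\lambda$-bounded functions and for symmetric functions, when the min-cut approximates the capacity within a constant factor.

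Several questions remain open. The bound $M(q,\epsilon)$ comes from Ramsey's theorem and is very large. The upper and lower estimates in Theorem~\ref{th:bounded} differ by an exponential. Theorem~\ref{th:main} applies to every target function, but we have not classified the gap to the min-cut for functions that are neither $\lambda$-bounded nor symmetric. Finally, our converse chooses its messages with knowledge of the code, so it does not address codes with a vanishing probability of error.

\section{Appendix}

We prove Lemma~\ref{lem:segments}. Throughout, a code for $\N_{W,\ell}$ is fixed, each edge takes at most $2^{Wk/m}$ values, and $k$ is large in terms of $W$. Recall that $K=32000W$ and $m=K^6$, and put
\[
\theta=\frac{2^{-K}}{100m},\qquad
\beta=2^{-K}\theta^m,\qquad
\xi=\frac{\beta}{720r^3T},\qquad
\eta=\Big(\frac{\xi}{20}\Big)^4,\qquad
\delta=\frac1{\lceil2/\eta^2\rceil},\qquad
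\ell=\frac{20T}{\beta\delta}.
\]
Since $\log(1/\beta)=O(W^7)$ and $\log T=2^{O(W)}$, we have $\ell\le2^{2^{O(W)}}$.

Lemma~\ref{lem:hide} shows that a single stage can hide some coordinates, but it gives no control over which coordinates are spoiled. Lemma~\ref{lem:robust} then allows the statuses of a sparse random set of coordinates to be prescribed. The coordinatewise use of mutual information in the first lemma follows the style of lower bounds for set disjointness \cite{BJKS}. The extremal choice in the second is related to the density-restoring step of \cite{GLMWZ}.

\begin{lemma}\label{lem:hide}
For every stage and every $P\subseteq[k]$ with $|P|\ge k/32$, there is a star for that stage in which all coordinates outside $P$ are clean and at least $\beta k$ coordinates are hidden.
\end{lemma}

\begin{proof}
We omit the stage index.

\emph{A random input.} Let $V$ be a uniform random subset of $P$. Given $V$, let $x_1,\dots,x_K$ be independent uniform random subsets of $V$. Each $c\in x_i$ is placed in the message of the single source $\sigma_{i,S_i(c)}$. The sets $S_i(c)$ depend on $V$ and are chosen below. This defines a random input $X$ with $\val(X)=\bigcup_ix_i$. Let $y_{ij}$ be the vector on the edge $v_{i,j}\to v_j$. Then $g_j=g_j(X)$ is a function of $y_{1j},\dots,y_{Kj}$.

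For fixed $V$ and $c\in V$, let $I_{ijc}$ be the mutual information between $y_{ij}$ and the indicator of $c\in x_i$. Let $\Delta_{ijc}$ be the total variation distance between the laws of $y_{ij}$ given $c\in x_i$ and given $c\notin x_i$. The coordinates of $x_i$ are independent, so $\sum_cI_{ijc}\le Wk/m$. Hence
\begin{equation}\label{eq:info}
\sum_{i,j,c}I_{ijc}\le KWk .
\end{equation}
Call the pair $(i,j)$ \emph{heavy} at $c$ if $\Delta_{ijc}>K^{-2}$. Choose the sets $S_i(c)$ for $i=1,\dots,K$ in turn. If possible, let $S_i(c)$ avoid every $j$ for which some $(i',j)$ with $i'<i$ is heavy at $c$. Otherwise choose it arbitrarily.

Call $c\in V$ \emph{regular} if at most $m/2$ pairs are heavy at $c$. For such a $c$ the avoidance is always possible. Also, $\Delta_{ijc}=0$ whenever $j\notin S_i(c)$. So at a regular coordinate, each $j$ belongs to at most one heavy pair.

Pinsker's inequality gives $I_{ijc}\ge\Delta_{ijc}^2/2$. By \eqref{eq:info}, at most $4K^5Wk/m\le|P|/4$ elements of $V$ are not regular. Therefore
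\begin{equation}\label{eq:regular}
\Ex\,|\{c\in V:c\text{ is regular}\}|\ge|P|/4 .
\end{equation}

\emph{Coordinates of which a line is nearly sure.} For $c\in P$, let $E_{jc}$ be the event that $\Pr(c\notin\val(X)\mid g_j)<\theta$. Here $V$ is not conditioned on, so $E_{jc}$ is determined by $g_j$. By definition,
\begin{equation}\label{eq:sound}
\Pr\big(E_{jc},\ c\notin\val(X)\big)\le\theta .
\end{equation}
On $E_{jc}$ we have $\Pr(c\notin V\mid g_j)<1/4$. So $g_j$ carries at least $\Pr(E_{jc})/6$ bits of information about the indicator of $c\in V$. These indicators are independent, and $H(g_j)\le Wk/m$. Hence
\begin{equation}\label{eq:cost}
\sum_{j,c}\Pr(E_{jc})\le6Wk .
\end{equation}

\emph{One coordinate and one line.} Condition on $V$, and fix a regular $c$ and an index $j$. Write $E$, $y_i$, and $I_i$ for $E_{jc}$, $y_{ij}$, and $I_{ijc}$. Let $B_i$ be the indicator of $c\in x_i$, let $B=(B_1,\dots,B_K)$, and let $e_i$ be the $i$-th unit vector. The pairs $(B_i,y_i)$ are independent. We claim that
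\begin{equation}\label{eq:single}
\sum_{i=1}^K\Pr(E\mid B=e_i)\le3K\Pr(E\mid B=0)+8\Pr(E)+\frac{30}{K}\sum_{i=1}^KI_i .
\end{equation}

Choose $i_0$ so that no pair $(i,j)$ with $i\ne i_0$ is heavy at $c$. Let $A_i$ be the event that $y_i$ takes a value that is more than three times as likely given $B_i=1$ as given $B_i=0$. Put $p_i=\Pr(A_i\mid B_i=1)$. On $A_i$ the posterior probability of $B_i=0$ is less than $1/4$, so $I_i\ge\Pr(A_i)/6\ge p_i/12$. Also $\Delta_{ijc}\ge2p_i/3$, so $p_i\le\frac32K^{-2}$ for $i\ne i_0$. By the definition of $A_i$,
\[
\Pr(E\mid B=e_i)\le3\Pr(E\mid B=0)+\Pr(E\cap A_i\mid B=e_i).
\]
In the last term, drop the conditions $B_{i'}=0$ for $i'\notin\{i,i_0\}$. This changes the joint law of the corresponding $y_{i'}$ by at most $1/K$ in total variation. They are independent of $y_i$ and $y_{i_0}$, so the term changes by at most $p_i/K$. The remaining condition has probability at least $1/4$. With $D_i=A_i\cap\{B_i=1\}$, we obtain
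\[
\Pr(E\cap A_i\mid B=e_i)\le4\Pr(E\cap D_i)+p_i/K .
\]
The events $D_i$ are independent and have probabilities $p_i/2$. Let $N$ be the number of $i\ne i_0$ for which $D_i$ occurs. Since $N\le1+N(N-1)$,
\[
\sum_i\Pr(E\cap D_i)\le2\Pr(E)+\Big(\sum_{i\ne i_0}\frac{p_i}2\Big)^2\le2\Pr(E)+\frac{3}{8K}\sum_ip_i .
\]
The last three displays, together with $p_i\le12I_i$, give \eqref{eq:single}.

\emph{The star.} Sum \eqref{eq:single} over all $j$ and all regular $c$, and average over $V$. The event $B=0$ has probability $2^{-K}$ and implies $c\notin\val(X)$. So \eqref{eq:sound}, \eqref{eq:cost}, and \eqref{eq:info} give
\[
\Ex\sum_{c\text{ regular}}\ \sum_{i=1}^K\Pr\Big(\bigcup_jE_{jc}\ \Big|\ V,\ B=e_i\Big)
\le3K2^Km\theta|P|+48Wk+30Wk\le\frac{K|P|}{8}.
\]
Compare this with \eqref{eq:regular}. The expected number of $c\in\val(X)$ for which no $E_{jc}$ occurs is at least $2^{-K}K|P|/8\ge2^{-K}k$.

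Given $X$, draw $X^1,\dots,X^m$ independently, with $X^j$ drawn from the conditional law of the random input given $g_j=g_j(X)$. This is a star, and all its values lie in $P$. Each coordinate just counted is hidden with probability at least $\theta^m$. So some outcome has at least $2^{-K}\theta^mk=\beta k$ hidden coordinates.
\end{proof}

\begin{lemma}\label{lem:robust}
For every stage and every $P\subseteq[k]$ with $|P|\ge k/16$, there are a set $G\subseteq P$ with $|G|\ge\beta k$, and a probability distribution $\nu$ on stars for that stage that are clean outside $P$, with the following property. For every event $\Omega$ with $\nu(\Omega)\ge2^{-\eta k}$, all but at most $\xi k$ coordinates $c$ satisfy
\[
\nu(c\text{ is clean}\mid\Omega)\ge\eta
\qquad\text{and, if $c\in G$,}\qquad
\nu(c\text{ is hidden}\mid\Omega)\ge\eta .
\]
\end{lemma}

\begin{proof}
Choose $P'$ uniformly among the subsets of $P$ of size at least $|P|/2$. Let $\mu$ be the law of the star that Lemma~\ref{lem:hide} provides for $P'$. Coordinates outside $P'$ are clean, so for every $D\subseteq[k]$,
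\begin{equation}\label{eq:clean}
\mu(\text{no element of $D$ is clean})\le2^{1-|D|}.
\end{equation}
A \emph{box} $F$ assigns a set $F_c$ of statuses to each $c\in[k]$. We identify it with the event that every $c$ has its status in $F_c$. Choose a box of positive probability that minimizes
\[
\sum_c|F_c|+\frac9\xi\log\frac1{\mu(F)} .
\]
Comparison with the box that allows all statuses gives $\mu(F)\ge2^{-\xi k/3}$. By \eqref{eq:clean}, the status ``clean'' belongs to $F_c$ for all but at most $\xi k/3+1$ coordinates.

Let $\nu$ be $\mu$ conditioned on $F$. Let $G$ be the set of hidden coordinates of any one star in the support of $\nu$. Then $G\subseteq P$, $|G|\ge\beta k$, and the status ``hidden'' belongs to $F_c$ for all $c\in G$.

Given $\Omega$, let $Q$ be the set of pairs consisting of a coordinate $c$ and a status in $F_c$ whose probability under $\nu(\cdot\mid\Omega)$ is less than $\eta$. It suffices to show that $|Q|\le\xi k/3$.

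A star drawn from $\nu(\cdot\mid\Omega)$ realizes at most $3\eta k$ pairs of $Q$ on average. So it realizes at most $6\eta k$ of them with probability at least $1/2$. There are at most $2^{3k\Hb(2\eta)}$ sets of at most $6\eta k$ pairs. Hence one such set $Q_0$ is exactly the realized part of $Q$ with probability at least $2^{-3k\Hb(2\eta)-1}$. Deleting the pairs in $Q\setminus Q_0$ from $F$ leaves a box $F'$ with
\[
\mu(F')\ge\mu(F)\,2^{-\eta k-3k\Hb(2\eta)-1}.
\]
By the minimality of $F$ and the choice of $\eta$,
\[
|Q|\le6\eta k+\frac9\xi\big(\eta k+3k\Hb(2\eta)+1\big)\le6\eta k+\frac9\xi\big(10\sqrt\eta\,k+1\big)\le\frac{\xi k}3 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:segments}]
Divide the $\ell$ stages into $20T$ intervals. Divide each interval into $1/\delta$ \emph{rounds} of $1/\beta$ stages. Let $Z$ be a uniform random subset of $[k]$. For each round, independently given $Z$, form a set $Y$ by keeping each element of $Z$ independently with probability $\delta$, and list $Y$ in uniformly random order. All these choices are independent of the labels.

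\emph{One round.} Put $U=([k]\setminus Z)\cup Y$. Given $U$, each element of $U$ lies in $Y$ independently with probability $\delta/(1+\delta)$.

Let $P_1=U$. As long as $|P_i|\ge k/16$, apply Lemma~\ref{lem:robust} to $P_i$ and the $i$-th stage of the round. This gives $G_i$ and $\nu_i$, and we put $P_{i+1}=P_i\setminus G_i$. At most $1/\beta$ stages are used in this way, and the others receive empty messages. The sets $G_i$ and the distributions $\nu_i$ depend only on $U$ and the round. Fewer than $k/16$ elements of $U$ lie outside $\bigcup_iG_i$, so
\begin{equation}\label{eq:unserved}
\Ex\,\Big|Y\setminus\bigcup_iG_i\Big|\le\frac{\delta k}{16}.
\end{equation}

Given $u\subseteq[k]$, we select a star for the $i$-th stage as follows. Start with the sure event $\Omega$ and go through the list $Y$. At the element $c$, request the status ``hidden'' if $c\in u\cap G_i$, and ``clean'' otherwise. If the requested status has probability at least $\eta$ under $\nu_i(\cdot\mid\Omega)$, intersect $\Omega$ with the event that $c$ has this status. If not, declare $c$ a \emph{failure}. At the end, select a star in $\Omega$ of positive probability by a fixed rule. It meets every request except possibly at the failures. It is also clean on $Z\setminus Y$, because that set is disjoint from $U$.

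To count the failures, fix $u$ and condition on $U$ and $|Y|$. The list is then a uniformly random sequence of distinct elements of $U$. With probability tending to $1$ as $k\to\infty$, we have $|Y|\le2\delta k$ and $|U|-|Y|=k-|Z|\ge k/4$. In that case $\nu_i(\Omega)\ge\eta^{2\delta k}\ge2^{-\eta k}$ at every step. By Lemma~\ref{lem:robust}, at most $\xi k$ choices of the next element would cause a failure. That element is uniform among at least $k/4$ remaining coordinates, so each step fails with probability at most $4\xi$. For large $k$, the expected number of failures in one stage is therefore at most $9\xi\delta k$.

\emph{One interval.} For interval $d$, combine the stars selected for its stages into one star. Let $\Phi_d(u)$ be the set of all failures. Let $Z_d$ be the union, over its rounds, of the sets $Y\cap\bigcup_iG_i$. Then $Z_d\subseteq Z$ does not depend on $u$, and property (i) holds by construction. For every $u$,
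\[
\Ex|\Phi_d(u)|\le\frac{9\xi k}{\beta}=\frac{k}{80r^3T}.
\]
Apply Markov's inequality to the average of $\sum_{a=1}^r|\Phi_d(u_a)|$ over the labels. It shows that property (ii) fails with probability at most $1/20$ over the choice of $Z$ and the lists. Moreover, \eqref{eq:unserved} gives
\[
\Ex|Z_d|\ge\frac k2\big(1-(1-\delta)^{1/\delta}\big)-\frac{k}{16}>\frac k5 .
\]
Since $|Z_d|\le k$, we have $|Z_d|\ge k/10$ with probability at least $1/10$.

Thus each of the $20T$ intervals has all the required properties with probability at least $1/20$. For some choice of $Z$ and the lists, at least $T$ of them do. We take $T$ of these as the segments.
\end{proof}

\end{document}
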